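\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\mon}{mon}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\prcore}{prcore}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\cvd}{\hfill$\Box$\medskip}

\title{\bf\large Separation Theorems between Convex Sets in Noncommutative Groups and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} This paper removes commutativity from a theorem of Li and Mastroeni, by which a convex subset of a commutative group with nonempty pseudo relative core can be properly separated from every point outside it. We prove the theorem in all supramenable groups, and hence in all groups of subexponential growth. Among virtually solvable groups and linear groups we find its exact range: it holds in a group and all its subgroups if and only if no subgroup maps onto the group generated by $\xi\mapsto\xi+1$ and $\xi\mapsto\lambda\xi$ for some $\lambda>1$. For the stronger form of the theorem, in which the sets need not be convex, we give a necessary and sufficient condition on pairs of elements that is valid in every elementary amenable group. We apply these results to Lagrange multipliers for constraints with values in a noncommutative group.

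\section{Introduction}

The separation of a convex set from a point is the geometric content of the Hahn--Banach theorem and the origin of multiplier rules in optimization \cite{Roc70}. Borwein and Giladi \cite{BG16,BG18} developed convexity in commutative groups and monoids, and Li and Mastroeni \cite{LM24} obtained separation theorems there for sets with nonempty quasi core. The latest result in this line is the following statement, proved for commutative $G$ in \cite[Theorem 5.1]{LM26}.
\begin{itemize}
\item[(LM)] {\it If $C\subseteq G$ is convex, $\prcore C\ne\emptyset$ and $x^0\in G\setminus C$, then $C$ and $x^0$ are properly separable.}
\end{itemize}
An example due to Ritzenthaler \cite[Example 5.1]{LM26} shows that the assumption on the pseudo relative core cannot be omitted. Our subject is the other assumption, the commutativity of $G$.

The closest noncommutative results concern subsemigroups. Lawson \cite{Law87} studied when maximal subsemigroups are half-spaces, and the affine group of the line appears in his treatment of solvable Lie groups. Abels and Vinberg \cite{AV20} proved that a closed subsemigroup of a simply connected nilpotent Lie group is a subgroup or lies in a half-space. For finitely generated nilpotent groups the corresponding alternative is given by Shafrir \cite[Theorem 2]{Sha24} and by Bodart, Ciobanu and Metcalfe \cite[Proposition 19]{BCM24}. Dong \cite{Don23} and Bodart and Dong \cite{BD24} found algorithms that decide whether a finitely generated subsemigroup is a group, in metabelian groups and in virtually solvable matrix groups over the algebraic numbers, respectively. Dong's criterion involves evaluation at positive real points, and is a precursor of the affine obstruction below. For positive cones of total one-sided orders, monotone additive functions were constructed by Conrad \cite{Con59}, under a condition on pairs of elements that holds in groups without free subsemigroups \cite{LMR95}.

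We extend convexity, the pseudo relative core and proper separation to arbitrary groups, without changing their meaning in the commutative case. The separating function is defined on the smallest coset containing the two sets. This restriction is unavoidable in general and immaterial in commutative groups. Our results, collected in Theorem \ref{T:main}, are as follows.
\begin{itemize}
\item We prove (LM) in every supramenable group. We also obtain a necessary and sufficient condition for the proper separation of two arbitrary sets with nonempty pseudo relative cores. In contrast with \cite[Theorems 5.4 and 5.5]{LM26}, it needs no commutativity, divisibility or convexity.

\item We determine the elementary amenable groups in which this separation theorem for two sets holds. They are those in which $t$, $t^{-1}$, $z$ and $tzt^{-1}z^{-2}$ generate a group as a monoid, for all elements $t$ and $z$.

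\item We determine the virtually solvable groups, and the linear groups, all of whose subgroups satisfy (LM). They are those in which no subgroup maps onto $\langle\xi\mapsto\xi+1,\ \xi\mapsto\lambda\xi\rangle$ with $\lambda>1$. There is no assumption on the rank or the derived length. The class includes torsion-free polycyclic groups that are not virtually nilpotent.
\end{itemize}

Section 2 fixes the terminology from group theory, and Section 3 treats convex sets and pseudo relative cores. Section 4 constructs additive functions that are nonnegative on a given submonoid and contains most of the work. The separation theorems and examples are in Section 5, and a multiplier rule is derived in Section 6.

\section{Basic concepts and notations}

We write $\N$ for the positive integers. Groups are written multiplicatively, with identity $e$. An {\it additive function} on a group is a homomorphism to $(\R,+)$. For a subset $A$ of a group, $\langle A\rangle$ is the subgroup generated by $A$, and $\mon A$ is the set of finite products of elements of $A$, including the empty product $e$. Monoids are not assumed commutative. The {\it units} of a submonoid $S$ are the elements of the group $S\cap S^{-1}$. For $u\in S$ we put $S[u^{-1}]:=\mon(S\cup\{u^{-1}\})$.

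The next observation will be used constantly.

\begin{lemma}\label{L:unit}
Let $S$ be a submonoid of a group and $s_1,\dots,s_n\in S$. If $s_1\cdots s_n$ is a unit of $S$, then so is each $s_i$.
\end{lemma}
\pf We have $s_i^{-1}=s_{i+1}\cdots s_n(s_1\cdots s_n)^{-1}s_1\cdots s_{i-1}\in S$. \cvd

\begin{definition}{\rm (Supramenable group) \cite{Ros74}}
A group $G$ is supramenable if for every nonempty $B\subseteq G$ there is a left-invariant finitely additive measure $\mu:2^G\to[0,+\infty]$ with $\mu(B)=1$.
\end{definition}

A group has {\it subexponential growth} if $|F^n|^{1/n}\to1$ for each nonempty finite subset $F$. Such groups are supramenable \cite{Ros74}. They include the commutative groups, the groups whose finitely generated subgroups are virtually nilpotent, and Grigorchuk's groups of intermediate growth \cite{Gri84}.

\begin{definition}\label{D:EA}{\rm (Elementary amenable and generalised solvable group)}
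\begin{itemize}
\item[\rm(i)] The elementary amenable groups form the smallest class that contains the finite and the commutative groups and is closed under extensions and directed unions.
\item[\rm(ii)] We call $G$ generalised solvable if it has an ascending, possibly transfinite, series $(G_\alpha)$ of normal subgroups from $\{e\}$ to $G$, with unions taken at limit ordinals, in which each $G_{\alpha+1}/G_\alpha$ is commutative or locally finite.
\end{itemize}
\end{definition}

By Chou \cite{Cho80}, (i) agrees with the usual definition, which also allows subgroups and quotients. Virtually solvable groups are generalised solvable. Generalised solvable groups are elementary amenable, by transfinite induction.

\begin{definition}{\rm (Affine section)}
For real $\lambda>1$, let $B_\lambda$ be the group of bijections of $\R$ generated by $\xi\mapsto\xi+1$ and $\xi\mapsto\lambda\xi$. A group has an affine section if one of its subgroups maps homomorphically onto some $B_\lambda$.
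\end{definition}

The group $B_\lambda=\Z[\lambda^{\pm1}]\rtimes\Z$ is torsion-free and has trivial centre. It is a quotient of the wreath product $\Z\wr\Z=\Z[X^{\pm1}]\rtimes\Z$, and is isomorphic to it when $\lambda$ is transcendental. Thus $\lambda$ can always be taken algebraic in the definition. Moreover, a group has an affine section whenever one of its subgroups maps onto $\Z\wr\Z$ or is free of rank two.

\begin{definition}{\rm (Doubling pair)}
Elements $t,z$ of a group form a doubling pair $(t,z)$ if $\mon\{t,t^{-1},z,tzt^{-1}z^{-2}\}$ is not a group or, equivalently, does not contain $z^{-1}$.
\end{definition}

\section{Convex sets and pseudo relative cores in noncommutative groups}

In a commutative group, $x$ is a convex combination of $x_1,\dots,x_n$ with equal weights when $\sum_i(x_i-x)=0$. We carry this form of the relation over to an arbitrary group $G$, because it is invariant under both left and right translations.

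\begin{definition}\label{D:conv}{\rm (Convex set and pseudo relative core)}
A set $C\subseteq G$ is convex if
\[
(x_1x^{-1})(x_2x^{-1})\cdots(x_nx^{-1})=e,\qquad n\in\N,\quad x_1,\dots,x_n\in C,\quad x\in G,
\]
implies $x\in C$. Repetitions among the $x_i$ are allowed. For any $C\subseteq G$ we put
\[
\prcore C:=\{y\in C:\ \mon(Cy^{-1})\ \mbox{is a group}\}.
\]
\end{definition}

Let $C,D\subseteq G$ be nonempty, $H:=\langle CD^{-1}\rangle$ and $d_0\in D$. Then $Hd_0$ is the smallest coset containing $C\cup D$, so it plays the role of the affine hull.

\begin{definition}\label{D:sep}{\rm (Proper separation and supporting function)}
\begin{itemize}
\item[\rm(i)] $C$ and $D$ are properly separable if there is an additive function $\varphi$ on $H$ such that $l(x):=\varphi(xd_0^{-1})$ satisfies $l(d)\le l(c)$ for all $c\in C$ and $d\in D$, with strict inequality for some pair.
\item[\rm(ii)] A supporting function of $A\subseteq G$ is a nonzero additive function on $\langle A\rangle$ that is nonnegative on $A$.
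\end{itemize}
\end{definition}

Since $l(c)-l(d)=\varphi(cd^{-1})$, the sets $C$ and $D$ are properly separable exactly when $CD^{-1}$ has a supporting function. An additive function that is bounded below on a subgroup vanishes there. Hence $A$ has no supporting function if $\mon A$ is a group.

\begin{proposition}\label{P:comm}
For commutative $G$, convexity, the pseudo relative core and proper separability have the same meaning as in {\rm\cite{LM26}}.
\end{proposition}
\pf We use additive notation. The relation in Definition \ref{D:conv} reads $nx=\sum_ix_i$. Collecting equal terms gives the definition of convexity in \cite{LM26}.

The pseudo relative core is defined there with $\cone A$ in place of $\mon A$, where $A=C-y\ni0$ and $\cone A=\{x: rx\in\mon A\mbox{ for some }r\in\N\}$. If $\mon A$ is a group, so is $\cone A$. Conversely, let $\cone A$ be a group and $a\in A$. Then $-ra\in\mon A$ for some $r\in\N$, and so $-a=-ra+(r-1)a\in\mon A$.

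Finally, $\R$ is divisible, so every additive function on $H$ extends to $G$. \cvd

\begin{remark}{\rm
If $C\cup D$ lies in no coset of a proper subgroup, then $\varphi$ is defined on all of $G$. This cannot be required in general. In the integer Heisenberg group, which is torsion-free, the set $\{e\}$ is convex and equals its pseudo relative core, but no additive function on the whole group distinguishes $e$ from a nontrivial commutator.}
\end{remark}

For a submonoid $S$ and $u\in S$ we have $\mon(Su^{-1})=S[u^{-1}]$, since $u^{-1}=eu^{-1}$ and $s=(su)u^{-1}$. Therefore
\begin{equation}\label{E:core}
u\in\prcore S\iff S[u^{-1}]=\langle S\rangle .
\end{equation}
In particular, if $S$ is not a group and $u\in\prcore S$, then $u^{-1}\notin S$.

\begin{proposition}\label{P:core}
Let $C,D\subseteq G$ be nonempty and $S:=\mon(CD^{-1})$. Each of the following conditions implies $\prcore S\neq\emptyset$:
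\begin{itemize}
\item[\rm(i)] $\langle S\rangle$ is finitely generated;
\item[\rm(ii)] $\prcore C\ne\emptyset$ and $\prcore D\ne\emptyset$;
\item[\rm(iii)] $\prcore(CD^{-1})\ne\emptyset$.
\end{itemize}
\end{proposition}
\pf (i) Some finite subset of $S$ generates $\langle S\rangle$. By Lemma \ref{L:unit}, the product $u$ of its elements satisfies $S[u^{-1}]=\langle S\rangle$.

(ii) Take $x\in\prcore C$, $y\in\prcore D$ and $u:=xy^{-1}$. For $c\in C$ and $d\in D$, the monoid $S[u^{-1}]$ contains $cx^{-1}=(cy^{-1})u^{-1}$ and $yd^{-1}=u^{-1}(xd^{-1})$. These are units of it, because $\mon(Cx^{-1})$ and $\mon(yD^{-1})=(\mon(Dy^{-1}))^{-1}$ are groups. Hence $cd^{-1}=(cx^{-1})u(yd^{-1})$ is a unit as well, and $S[u^{-1}]=\langle S\rangle$.

(iii) Apply (ii) to $CD^{-1}$ and $\{e\}$. \cvd

Taking $D=\{e\}$, we see that (i) applies to every submonoid that generates a finitely generated group.

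\begin{proposition}\label{P:face}
Let $T$ be a submonoid of $G$, let $u\in T$, and let $U$ be the group of units of $T[u^{-1}]$. Then $\langle T\cap U\rangle=U$ and $u\in\prcore(T\cap U)$.
\end{proposition}
\pf An element of $U$ is a product of elements of $T$ and copies of $u^{-1}$. All the factors lie in $U$, by Lemma \ref{L:unit}. Thus $(T\cap U)[u^{-1}]=U$. \cvd

\section{Additive functions on submonoids of groups}

For $G=\Z^n$, the following property is Stiemke's theorem of the alternative \cite{Sti15}.

\begin{definition}{\rm (Stiemke group)}
We call $G$ a Stiemke group if, for every finite $F\subseteq G$, either $\mon F$ is a group or $F$ has a supporting function.
\end{definition}

The property passes to subgroups and to directed unions. A point of the pseudo relative core allows us to use it for infinite sets.

\begin{proposition}\label{P:limit}
Let $S$ be a submonoid of a Stiemke group and $u\in\prcore S$. If $S$ is not a group, then it has a supporting function $\varphi$ with $\varphi(u)=1$.
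\end{proposition}
\pf For each $s\in S$, use \eqref{E:core} to write $s^{-1}$ as a product of elements of $S$ and $m(s)\geq0$ copies of $u^{-1}$. Let $F_s$ consist of these elements of $S$ together with $s$ and $u$. For a nonempty finite $E\subseteq S$, put $F_E:=\bigcup_{s\in E}F_s$. Lemma \ref{L:unit}, applied to the products $ss^{-1}=e$, gives $\mon(F_E\cup\{u^{-1}\})=\langle F_E\rangle$.

Since $u^{-1}\notin\mon F_E$, the set $F_E$ has a supporting function $\varphi_E$. If $\varphi_E(u)=0$, then $\varphi_E\geq0$ on $\langle F_E\rangle$, which is impossible. We may therefore assume $\varphi_E(u)=1$. Then $0\le\varphi_E(s)\le m(s)$ for $s\in E$.

Choose an ultrafilter on the family of all such $E$ that contains $\{E:s\in E\}$ for every $s\in S$. If $g=s_1^{\pm1}\cdots s_k^{\pm1}$ with $s_i\in S$, then $\varphi_E(g)$ is defined and $|\varphi_E(g)|\le\sum_im(s_i)$ as soon as $E$ contains all the $s_i$. The limit $\varphi(g)$ along the ultrafilter therefore exists for all $g\in\langle S\rangle$. It is additive, nonnegative on $S$, and $\varphi(u)=1$. \cvd

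The next construction adapts Plante's translation number of an invariant measure \cite{Pla75} and the transfer character of a commensurated set \cite{Cor13}. Here the measure is normalised on the layer $S\setminus uS$.

\begin{proposition}\label{P:supra}
Every supramenable group is a Stiemke group.
\end{proposition}
\pf Let $F$ be a finite subset of a supramenable group, and suppose that $S:=\mon F$ is not a group. Take $u\in\prcore S$, by Proposition \ref{P:core} (i). Then $e\in S\setminus uS$, so there is a left-invariant finitely additive measure $\mu$ with $\mu(S\setminus uS)=1$.

Put $p(g):=\mu(gS\setminus S)$. The inclusion $ghS\setminus S\subseteq g(hS\setminus S)\cup(gS\setminus S)$ gives $p(gh)\le p(g)+p(h)$. Also $p=0$ on $S$, and $p(u^{-1})=\mu(S\setminus uS)=1$. By \eqref{E:core}, $p$ is finite on $\langle S\rangle$. For $g\in\langle S\rangle$ we can thus define
\[
\varphi(g):=p(g^{-1})-p(g)=\int({\bf 1}_S-{\bf 1}_{gS})\,d\mu .
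\]
The integral is linear and left-invariant on functions that take finitely many values and have support of finite measure. Since
\[
{\bf 1}_S-{\bf 1}_{ghS}=({\bf 1}_S-{\bf 1}_{gS})+({\bf 1}_{gS}-{\bf 1}_{ghS}),
\]
the function $\varphi$ is additive. It is nonnegative on $S$, and $\varphi(u)=1$. \cvd

We turn to extensions. Finite ones are handled by the classical transfer homomorphism.

\begin{proposition}\label{P:finite}
If $G$ has a normal Stiemke subgroup $N$ of finite index, then $G$ is a Stiemke group.
\end{proposition}
\pf Let $F\subseteq G$ be finite and suppose that $S:=\mon F$ is not a group. Replacing $G$ by $\langle F\rangle$ and $N$ by $N\cap\langle F\rangle$, we may assume $G=\langle F\rangle$. Put $Q:=G/N$, $k:=|Q|$ and $T:=S\cap N$. As $s^k\in T$ for all $s\in S$, the monoid $T$ is not a group.

Since $Q$ is finite, $S$ maps onto $Q$. Choose $p_q\in S$ over each $q\in Q$, with $e$ over the identity. The elements $\tau(q,g):=p_q\,g\,p_{qg}^{-1}\in N$ satisfy $\tau(q,gh)=\tau(q,g)\tau(qg,h)$. It follows that $N$ is generated by the finitely many elements
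\[
\tau(q,f)=(p_q\,f\,p_{qf}^{k-1})(p_{qf}^{k})^{-1}\in TT^{-1},\qquad q\in Q,\ f\in F.
\]
By Propositions \ref{P:core} (i) and \ref{P:limit}, $T$ has a supporting function $\varphi$, defined on $\langle T\rangle=N$.

The function $\Phi(g):=\sum_{q\in Q}\varphi(\tau(q,g))$ is additive on $G$. For $x\in T$, $p\in S$ and every $i\in\N$ we have $(pxp^{-1})^ip^k=px^ip^{k-1}\in T$. Letting $i\to\infty$ shows that $\varphi(pxp^{-1})\ge0$. Hence $\Phi(x)=\sum_q\varphi(p_qxp_q^{-1})\geq\varphi(x)\geq0$ on $T$. So $\Phi\ne0$, and $k\Phi(s)=\Phi(s^k)\ge0$ for $s\in S$. \cvd

Infinite cyclic extensions need not preserve the property. The following proposition, which is the central step, identifies the only obstruction.

\begin{proposition}\label{P:cyclic}
Let $N$ be a normal Stiemke subgroup of $G$ with $G/N\cong\Z$. If $G$ is not a Stiemke group, then it has a doubling pair $(t,z)$ with $t\notin N$ and $z\in N$.
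\end{proposition}
\pf Let $F\subseteq G$ be a finite set without a supporting function such that $S:=\mon F$ is not a group. Then $F\not\subseteq N$, and as before we may assume $G=\langle F\rangle$. Let $\delta:G\to\Z$ be an epimorphism with kernel $N$, and put $T:=S\cap N$.

\smallskip
{\it Step 1. Choice of $t$ and $z$.} The image of $F$ in $G/[G,G]$ has no supporting function. Commutative groups are Stiemke groups by Proposition \ref{P:supra}, so $S$ maps onto $G/[G,G]$. In particular there are $s,\sigma\in S$ with $\delta(s)=1$ and $\delta(\sigma)=-1$. Put $b:=s\sigma$, let $f$ be the product of all elements of $F$ in some order, and choose $g\in S$ such that
\[
v:=ba\in[G,G],\qquad\mbox{where }a:=fg .
\]
Then $a,b,v\in T$. By Lemma \ref{L:unit}, $S[v^{-1}]=G$, and so $v^{-1}\notin S$. For $x\in N$ and $j\in\Z$ write $x_j:=s^jxs^{-j}$. We claim that
\begin{equation}\label{E:gen}
N=\mon\{y_i,\ v_i^{-1}:\ y\in T,\ i\in\Z\}.
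\end{equation}
Call the right-hand side $N'$. It is normalised by $s$, so $N'\langle s\rangle$ is a monoid. This monoid contains $T$, $v^{-1}$, $s^{-1}$ and $\sigma^{-1}=av^{-1}s$. It also contains $S$, because each element of $S$ is brought into $T$ by right multiplication with a nonnegative power of $s$ or of $\sigma$. Thus $N'\langle s\rangle=G$, and applying $\delta$ gives \eqref{E:gen}.

The set $\{n_1n^{-1}:n\in N\}[N,N]$ is a normal subgroup of $G=N\langle s\rangle$ with commutative quotient, so it contains $[G,G]$. Hence
\begin{equation}\label{E:v}
v=n_1n^{-1}c,
\end{equation}
where $n\in N$ and $c$ is a product of commutators of elements of $N$. Let $E$ be the finite set consisting of $n$, the entries of these commutators, and all their inverses. By \eqref{E:gen} there is $R\in\N$ such that each element of $E$ is a product of at most $R$ factors $y_i$ or $v_i^{-1}$, with $y\in T$ and $|i|\le R$. Define
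\[
m:=6R(2R+1),\qquad t:=s^m,\qquad z:=v_0v_1\cdots v_{m-1},\qquad \zeta_k:=t^kzt^{-k}.
\]

We show that $(t,z)$ or $(t^{-1},z)$ is a doubling pair. Suppose that neither is. Then $z^{-1}$ is a product of the elements $t^{\pm1}$, $z$ and $tzt^{-1}z^{-2}$. In this product the total exponent of $t$ is zero, as one sees by applying $\delta$. The same holds with $t^{-1}$ in place of $t$. Multiplying by $z$, we obtain two nonempty words with value $e$:
\[
W_+\ \mbox{in the letters }\zeta_k,\ \zeta_{k+1}\zeta_k^{-2},\qquad
W_-\ \mbox{in the letters }\zeta_k,\ \zeta_{k-1}\zeta_k^{-2}.
\]
Choose $r\in\N$ such that any two indices occurring in the same word differ by at most $r$, and put $\ell:=(2r+1)m-1$.

\smallskip
{\it Step 2. An additive function on a subgroup of $N$.} For $j\geq0$ put $h^{(j)}:=s^j\sigma^j$. Then
\begin{equation}\label{E:h}
h^{(0)}=e,\qquad h^{(j+1)}=b_jh^{(j)},\qquad y_jh^{(j)}=s^jy\sigma^j\in T\quad(y\in T).
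\end{equation}
Let
\[
u:=(v_0h^{(0)})(v_1h^{(1)})\cdots(v_\ell h^{(\ell)})\in T,\qquad M:=T[u^{-1}],
\]
and let $U$ be the group of units of $M$. The first factor of $u$ is $v$, so $u$ is not a unit of $T$. By Propositions \ref{P:face} and \ref{P:limit}, there is an additive function $\varphi:U\to\R$ with $\varphi\geq0$ on $T\cap U$ and $\varphi(u)=1$.

For $0\le j\le\ell$ we have
\begin{equation}\label{E:ind}
h^{(j)},v_j,a_j,b_j\in U,\qquad y_j\in M\quad(y\in T).
\end{equation}
Indeed, assume $h^{(j)}\in U$, which is true for $j=0$. Then \eqref{E:h} gives $y_j\in M$ for all $y\in T$. The factor $v_jh^{(j)}$ of $u$ is in $U$, so $v_j=b_ja_j\in U$. By Lemma \ref{L:unit}, $a_j,b_j\in U$, and hence $h^{(j+1)}\in U$. This proves \eqref{E:ind} by induction. Moreover,
\begin{equation}\label{E:pos}
\varphi(y_j)\ge0\qquad\mbox{whenever }y\in T,\ 0\le j\le\ell\mbox{ and }y_j\in U,
\end{equation}
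because $(y_j)^ih^{(j)}\in T\cap U$ for every $i\in\N$.

Put $w(j):=\varphi(v_j)$ for $0\le j\le\ell$. By \eqref{E:pos}, $0\le\varphi(b_j)\le w(j)$. Since $u$ is a product of these elements $v_j$ and $b_j$, and $\varphi(u)=1$, the numbers $w(j)$ are not all zero.

\smallskip
{\it Step 3. A convexity inequality.} Let $x\in E$ and $R\le j\le\ell-R$. Conjugate the chosen expressions for $x$ and $x^{-1}$ by $s^j$. All their factors then lie in $M$, by \eqref{E:ind}. So $x_j\in U$, and the factors lie in $U$ by Lemma \ref{L:unit}. Using \eqref{E:pos} in both expressions, we get
\begin{equation}\label{E:bound}
|\varphi(x_j)|\le R\sum_{|i-j|\le R}w(i).
\end{equation}
Also, $c_j$ is a product of commutators of elements of $U$, so $\varphi(c_j)=0$. Hence \eqref{E:v} yields
\begin{equation}\label{E:tel}
w(j)=\varphi(n_{j+1})-\varphi(n_j),\qquad R\le j<\ell-R.
\end{equation}

For $0\le k\le2r$ put
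\[
\omega(k):=\varphi(\zeta_k)=\sum_{j=km}^{(k+1)m-1}w(j).
\]
These numbers are nonnegative and not all zero. Fix $0<k<2r$. For an integer $p$ with $0\le p<6R$, let $\alpha:=(k-1)m+p(2R+1)+R$ and $\beta:=\alpha+2m$. Both lie in $[R,\ell-R]$, and \eqref{E:tel} and \eqref{E:bound} give
\[
\omega(k)\le\sum_{j=\alpha}^{\beta-1}w(j)=\varphi(n_\beta)-\varphi(n_\alpha)
\le R\sum_{|i-\alpha|\le R}w(i)+R\sum_{|i-\beta|\le R}w(i).
\]
As $p$ varies, the intervals centred at $\alpha$ partition the range of summation of $\omega(k-1)$, and those centred at $\beta$ partition that of $\omega(k+1)$. Summing over $p$ and dividing by $R$, we obtain
\begin{equation}\label{E:six}
6\,\omega(k)\le\omega(k-1)+\omega(k+1),\qquad 0<k<2r.
\end{equation}

\smallskip
{\it Step 4. The contradiction.} By \eqref{E:six}, the inequality $\omega(k)\geq3\omega(k-1)$ implies $\omega(k+1)\geq3\omega(k)$, and likewise in the opposite direction. Therefore one of the following holds:
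\begin{itemize}
\item[$(+)$] $\omega(k+1)\geq3\omega(k)$ for $r\le k<2r$, and $\omega(2r)>0$;
\item[$(-)$] $\omega(k-1)\geq3\omega(k)$ for $0<k\le r$, and $\omega(0)>0$.
\end{itemize}
Indeed, if $\omega(r)>0$, then \eqref{E:six} at $k=r$ starts one of the two chains of inequalities, and its last term is positive. If $\omega(r)=0$, both chains hold, and one of them ends in a positive term because $\omega\not\equiv0$.

In case $(+)$, conjugate $W_+$ by a power of $t$ so that its largest index is $2r$. All its indices then lie in $[r,2r]$, so $\varphi$ is defined and nonnegative on each letter. Some letter is $\zeta_{2r}$ or $\zeta_{2r}\zeta_{2r-1}^{-2}$, and there $\varphi\geq\omega(2r)/3>0$. This contradicts $\varphi(e)=0$. In case $(-)$, the same argument applies to $W_-$, conjugated so that its smallest index is $0$. \cvd

\begin{corollary}\label{C:EA}
Let $G$ have a normal Stiemke subgroup with elementary amenable quotient. If $G$ is not a Stiemke group, then there are subgroups $N\lhd H\le G$, with $N$ a Stiemke group and $H/N\cong\Z$, and a doubling pair $(t,z)$ with $t\in H\setminus N$ and $z\in N$.
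\end{corollary}
\pf Suppose that the conclusion fails. Let $\mathcal Q$ be the class of groups $Q$ with the following property: if $N\lhd H\le G$, $N$ is a Stiemke group and $H/N\cong Q$, then $H$ is a Stiemke group. This class is closed under extensions and directed unions. It contains the finite groups by Proposition \ref{P:finite}, and $\Z$ by Proposition \ref{P:cyclic}. Hence it contains all commutative groups, and then all elementary amenable groups. So $G$ is a Stiemke group, a contradiction. \cvd

In a generalised solvable group, this doubling pair leads to an affine action on the line.

\begin{proposition}\label{P:solv}
A generalised solvable group without affine sections is a Stiemke group.
\end{proposition}
\pf Suppose that $G$ is a counterexample, and take $(t,z)$ from Corollary \ref{C:EA}. We now write $x_j:=t^jxt^{-j}$. The group $N:=\langle z_j:j\in\Z\rangle$ is a Stiemke group, $t$ has infinite order, and $\Gamma:=\langle t,z\rangle=N\rtimes\langle t\rangle$. The monoid
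\[
K:=\mon\{z_j,\ z_{j+1}z_j^{-2}:\ j\in\Z\}
\]
is normalised by $t$ and does not contain $z^{-1}$. We use the following fact twice.
\begin{itemize}
\item[$(*)$] Let $L\le N$ be normal in $\Gamma$, and let $x\in N$ be such that the $x_j$ commute modulo $L$. Then there is $r\geq0$ such that every $x_j$ has a positive power in $\langle x_0,\dots,x_r\rangle L$.
\end{itemize}
If the $x_j$ were linearly independent over $\Z$ modulo $L$, then $\langle t,x\rangle L/L$ would be $\Z\wr\Z$, and $G$ would have an affine section. So there is a relation $x_0^{k_0}\cdots x_r^{k_r}\in L$ with $k_0k_r\neq0$. Its conjugates by the powers of $t$ give $(*)$, by induction in both directions.

Let $(G_\alpha)$ be a series as in Definition \ref{D:EA} (ii), and put $L_\alpha:=G_\alpha\cap N$. The least $\beta$ with $z^{-1}\in KL_\beta$ is neither zero nor a limit ordinal, say $\beta=\alpha+1$. Then $S:=KL_\alpha$ is a monoid in which $z$ is not a unit, and there is $y\in K$ with $x:=zy\in L_\beta$. By Lemma \ref{L:unit}, $x$ has infinite order modulo $L_\alpha$. Thus $L_\beta/L_\alpha$ is not locally finite, and so it is commutative.

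Apply $(*)$ to $x$ and $L_\alpha$, and put $u:=x_0\cdots x_r\in S$. By Lemma \ref{L:unit}, the elements $x_0,\dots,x_r$ are units of $S[u^{-1}]$. Hence so is every $x_j=z_jy_j$, and then every $z_j$. Thus $S[u^{-1}]=N$, and Proposition \ref{P:limit} shows that the cone
\[
P:=\{\varphi:N\to\R\ \mbox{additive}:\ \varphi\geq0\mbox{ on }K\}
\]
is not $\{0\}$.

By $(*)$ applied to $z$ and $[N,N]$, the space of additive functions on $N$ is finite-dimensional. In it the cone $P$ is closed, convex and pointed, so it has a compact convex base. Conjugation by $t$ induces a linear automorphism preserving $P$. Brouwer's theorem, applied to the induced map of the base, gives $0\ne\varphi\in P$ and $\lambda>0$ with $\varphi(tgt^{-1})=\lambda\varphi(g)$ for all $g\in N$. Since $\varphi(z_j)=\lambda^j\varphi(z)$, we may normalise $\varphi(z)=1$. Then $\varphi(z_1z_0^{-2})\geq0$ gives $\lambda\geq2$. The formula
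\[
gt^j\longmapsto\big(\xi\mapsto\lambda^j\xi+\varphi(g)\big),\qquad g\in N,\ j\in\Z,
\]
defines a homomorphism of $\Gamma$ onto $B_\lambda$, a contradiction. \cvd

\section{Separation theorems between convex sets in noncommutative groups}

We first derive the separation theorems in Stiemke groups, and then determine where they hold.

\begin{theorem}\label{T:sets}{\rm (Proper separation between sets)}
Let $C$ and $D$ be nonempty subsets of a Stiemke group with $\prcore(\mon(CD^{-1}))\ne\emptyset$, as is the case under each condition of Proposition {\rm\ref{P:core}}. Then $C$ and $D$ are properly separable if and only if $\mon(CD^{-1})$ is not a group.
\end{theorem}
\pf Necessity was noted after Definition \ref{D:sep}. Sufficiency is Proposition \ref{P:limit}. \cvd

\begin{theorem}\label{T:point}{\rm (Proper separation between a point and a convex set)}
Let $C$ be a convex subset of a Stiemke group $G$ with $\prcore C\ne\emptyset$, and let $x\in G$. Then $C$ and $x$ are properly separable if and only if $x\notin\prcore C$. In particular, {\rm(LM)} holds in $G$.
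\end{theorem}
\pf As $\prcore\{x\}=\{x\}$, Theorem \ref{T:sets} applies. If $\mon(Cx^{-1})$ is a group, then some nonempty product of elements of $Cx^{-1}$ equals $e$, and convexity gives $x\in C$. Thus $\mon(Cx^{-1})$ is a group exactly when $x\in\prcore C$. \cvd

There is also an exact criterion with no assumption on the cores.

\begin{corollary}
Nonempty subsets $C,D$ of a Stiemke group are properly separable if and only if, with $A:=CD^{-1}$, there are $u\in A$ and $m:A\to\N$ such that
\[
u^{-1}\notin S:=\mon\big(A\cup\{u^{m(x)}x^{-1}:x\in A\}\big).
\]
\end{corollary}
\pf Given a supporting function $\varphi$ of $A$, choose $u\in A$ with $\varphi(u)>0$ and take $m(x)\geq\varphi(x)/\varphi(u)$. Then $\varphi\geq0$ on $S$, so $u^{-1}\notin S$. Conversely, $S[u^{-1}]=\langle A\rangle$, so Proposition \ref{P:limit} applies to $S$. \cvd

An affine section makes (LM) fail, even for a convex set that generates the whole group as a monoid.

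\begin{proposition}\label{P:fail}
Suppose that $G$ has an affine section. Then $G$ has a doubling pair. Moreover, there are a two-generator subgroup $H$ and a convex subset $C\ne H$ of $H$, with $e\in C$ and $\mon C=H$, on which no nonzero additive function $H\to\R$ is bounded below. In particular, {\rm(LM)} fails in $H$.
\end{proposition}
\pf Let a subgroup map onto $B_\lambda$, with $\lambda>1$ algebraic. Let $t$ and $z$ be preimages of $\xi\mapsto\lambda\xi$ and $\xi\mapsto\xi+1$. Then $H:=\langle t,z\rangle$ acts on $\R$ by increasing maps. If $\lambda^k\geq2$, the elements $t^{\pm k}$, $z$ and $t^kzt^{-k}z^{-2}$ map $[0,+\infty)$ into itself, while $z^{-1}$ does not. So $(t^k,z)$ is a doubling pair.

Put $C:=\{h\in H:|h(0)|\le1\}$. This set contains $e$, $t^{\pm1}$ and $z^{\pm1}$, but not $z^2$. Let $x\in H$ satisfy $x(0)>1$, and let $c_1,\dots,c_n\in C$. Each $x^{-1}c_i$ sends $0$ to a negative number, hence so does their product. Its conjugate $(c_1x^{-1})\cdots(c_nx^{-1})$ is therefore not $e$. The case $x(0)<-1$ is symmetric. Thus $C$ is convex in $H$.

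Let $\varphi:H\to\R$ be additive and bounded below on $C$. It vanishes on the stabiliser of $0$, which is a subgroup contained in $C$. In particular $\varphi(t)=0$. Let $q(X)=\sum_jq_jX^j$ be an irreducible integer polynomial with root $\lambda$. The element $\prod_jt^jz^{q_j}t^{-j}$ acts trivially, so $q(1)\varphi(z)=0$. Since $q(1)\ne0$, we get $\varphi=0$.

Finally, $e\in\prcore C$ and $\langle Cz^{-2}\rangle=H$, so (LM) fails for $C$ and $z^2$. \cvd

We can now state the main result.

\begin{theorem}\label{T:main}{\rm (The groups in which proper separation holds)}
For a group $G$, consider the following statements.
\begin{itemize}
\item[\rm(a)] Any two sets $C,D\subseteq G$ with nonempty pseudo relative cores are properly separable, unless $\mon(CD^{-1})$ is a group.
\item[\rm(b)] In every subgroup of $G$, each convex set with nonempty pseudo relative core is properly separable from each point outside it.
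\item[\rm(c)] For all $t,z\in G$, the monoid generated by $t$, $t^{-1}$, $z$ and $tzt^{-1}z^{-2}$ is a group.
\item[\rm(d)] No subgroup of $G$ maps onto $B_\lambda$, for any $\lambda>1$.
\end{itemize}
Statement {\rm(a)} holds exactly when $G$ is a Stiemke group, and always {\rm(a)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(d)} and {\rm(a)}$\Rightarrow${\rm(c)}$\Rightarrow${\rm(d)}. Moreover:
\begin{itemize}
\item[\rm(i)] If $G$ is supramenable, in particular if it has subexponential growth, then all four statements hold.
\item[\rm(ii)] If $G$ is elementary amenable, or more generally has a normal supramenable subgroup with elementary amenable quotient, then {\rm(a)}$\Leftrightarrow${\rm(c)}.
\item[\rm(iii)] If $G$ is generalised solvable, in particular if it is virtually solvable, or if $G$ is a linear group over a field, then all four statements are equivalent.
\end{itemize}
\end{theorem}
\pf Stiemke groups satisfy (a), by Theorem \ref{T:sets}. Conversely, assume (a) and let $F\subseteq G$ be finite. By Proposition \ref{P:core} (i), statement (a) applies to $C=\mon F$ and $D=\{e\}$. Hence $G$ is a Stiemke group.

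Subgroups of Stiemke groups are Stiemke groups, so (a)$\Rightarrow$(b) by Theorem \ref{T:point}. An additive function $\varphi$ on $\langle t,z\rangle$ takes the values $\pm\varphi(t)$ and $\pm\varphi(z)$ on the four elements in (c). These elements therefore have no supporting function, which proves (a)$\Rightarrow$(c). Proposition \ref{P:fail} gives (b)$\Rightarrow$(d) and (c)$\Rightarrow$(d).

Part (i) follows from Proposition \ref{P:supra}, and part (ii) from that proposition and Corollary \ref{C:EA}. For (iii) it remains to prove (d)$\Rightarrow$(a). For generalised solvable groups this is Proposition \ref{P:solv}. By the Tits alternative \cite{Tit72}, a finitely generated linear group is virtually solvable or contains a free group of rank two, and (d) excludes the second case. So all finitely generated subgroups of a linear group satisfying (d) are Stiemke groups, and hence so is the group itself. \cvd

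\begin{remark}{\rm
Commutative groups are supramenable. By Proposition \ref{P:comm}, Theorems \ref{T:sets} and \ref{T:point} therefore contain \cite[Theorems 5.1--5.5]{LM26}. In the last two of those theorems, $C-D$ is convex and omits $0$, so the monoid it generates is not a group. The first paragraph of the proof above also shows that the statement of \cite[Theorem 5.2]{LM26}, on separating a set $C$ with $\prcore C\neq\emptyset$ from a point of $C\setminus\prcore C$, holds only in Stiemke groups.}
\end{remark}

Part (iii) covers groups of exponential growth, and its condition can be checked directly.

\begin{example}{\rm
Let $G=A\wr\Z^n$ with $A$ finite. Then $G$ is an extension of a locally finite group by a commutative group. Every torsion-free quotient of a subgroup of $G$ is commutative, so (d) holds, and with it (a)--(c).}
\end{example}

\begin{example}{\rm
Let $M\in GL_n(\Z)$ and $G:=\Z^n\rtimes_M\Z$. Then (a)--(d) hold if and only if no power $M^k$, $k\in\Z$, has a real eigenvalue greater than $1$.

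If $\lambda>1$ is an eigenvalue of $M^k$, there are $z\in\Z^n$ and an additive $\varphi:\Z^n\to\R$ with $\varphi\circ M^k=\lambda\varphi$ and $\varphi(z)=1$. The last formula in the proof of Proposition \ref{P:solv} then gives an affine section. Conversely, let a subgroup $H$ map onto $B_\lambda$. The image of $A:=H\cap\Z^n$ is a nontrivial commutative normal subgroup of $B_\lambda$, so it consists of translations. This gives a nonzero additive $\varphi:A\to\R$. A preimage of $\xi\mapsto\lambda\xi$ acts on $A$ as some $M^k$, and $\varphi\circ M^k=\lambda\varphi$. Hence $\lambda$ is an eigenvalue of $M^k$.

Thus the four statements fail for $M=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. They hold for the companion matrix of $X^4-X+1$. This polynomial has no real root, and its Galois group is $S_4$, as reduction modulo $2$ and $3$ shows. If a root $\theta$ satisfied $\theta^k=\bar\theta^k$ with $k\ne0$, then all four roots would have the same $k$-th power. Their product is $1$, so they would be roots of unity and the Galois group would be commutative. The resulting group $G$ is torsion-free and polycyclic. It is not virtually nilpotent, since the eigenvalues of $M$ are not roots of unity.}
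\end{example}

The last example shows that neither (i) nor (iii) extends to all amenable groups without free subsemigroups.

\begin{example}{\rm
Let $Q$ be an infinite finitely generated periodic amenable group \cite{Gri84}, and let $G:=\Z\wr Q=\Z[Q]\rtimes Q$. Then $G$ is amenable, and any two of its elements have commuting positive powers. So $G$ has neither a free subsemigroup of rank two nor an affine section. We show that (a) fails.

Let $\Sigma$ be a finite symmetric generating set of $Q$, with word metric $d$. Take $x_i\to\infty$ in $Q$ such that $d(e,x_i)-d(\cdot,x_i)$ converges pointwise to some $\beta:Q\to\Z$. For each $x\in Q$ there is $\sigma\in\Sigma$ with $\beta(x\sigma)=\beta(x)+1$. Write $\delta_x$ for the basis elements of $\Z[Q]$, and put
\[
k:=|\Sigma|+1,\qquad v:=\sum_{\sigma\in\Sigma}\delta_\sigma-k\delta_e,\qquad F:=\Sigma\cup\{\delta_e,v\}.
\]
The additive function $\delta_x\mapsto k^{\beta(x)}$ on $\Z[Q]$ is nonnegative on all left translates of $\delta_e$ and $v$. Hence $-\delta_e\notin\mon F$, and $\mon F$ is not a group. But every additive function $\varphi$ on $G=\langle F\rangle$ vanishes on $Q$ and satisfies $\varphi(v)=-\varphi(\delta_e)$. So $F$ has no supporting function.}
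\end{example}

\section{Applications to optimization problems with cone constraints in noncommutative groups}

We follow the image space approach of \cite{Gia05} and \cite[Section 6]{LM26}. Let $X$ be a set, $Y$ a group, $\mathcal D$ a submonoid of $Y$, $f:X\to\R$ and $g:X\to Y$. The problem is
\[
{\rm(OP)}\qquad\min f(x)\quad\mbox{subject to}\quad x\in X,\ g(x)\in\mathcal D .
\]
For a feasible point $\bar x$, put
\[
\mathcal E:=\{(r,g(x)d^{-1}):\ x\in X,\ d\in\mathcal D,\ r\le f(\bar x)-f(x)\}\subseteq\R\times Y,
\]
and let $Y_0:=\langle g(X)\cup\mathcal D\rangle=\langle g(X)\mathcal D^{-1}\rangle$. Since $\mathcal E$ contains $(-\infty,0]\times\{e\}$, we have $\langle\mathcal E\rangle=\R\times Y_0$.

\begin{theorem}\label{T:opt}
Let $Y$ have subexponential growth, or be generalised solvable without affine sections. Suppose that $(1,e)\notin\mon\mathcal E$.
\begin{itemize}
\item[\rm(i)] If $\prcore(\mon\mathcal E)\ne\emptyset$, then there are $\lambda\geq0$ and an additive function $a:Y_0\to\R$, not both zero, such that $a\geq0$ on $\mathcal D$, $a(g(\bar x))=0$ and
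\[
\lambda f(\bar x)\le\lambda f(x)-a(g(x))\qquad\mbox{for all }x\in X.
\]
\item[\rm(ii)] If $\mon(g(X)\mathcal D^{-1})$ is a group, then the assumption in {\rm(i)} is satisfied, and one can take $\lambda=1$.
\end{itemize}
\end{theorem}
\pf In the first case $\R\times Y$ has subexponential growth. In the second it is generalised solvable without affine sections, since an epimorphism onto $B_\lambda$ kills central elements. In both cases it is a Stiemke group.

(i) The monoid $\mon\mathcal E$ contains $(-1,e)$ but not $(1,e)$. By Proposition \ref{P:limit}, there is a nonzero additive function $(r,y)\mapsto\rho(r)+a(y)$ on $\R\times Y_0$ that is nonpositive on $\mathcal E$. The additive function $\rho$ is nonpositive on $(-\infty,0]$, so $\rho(r)=\lambda r$ with $\lambda\geq0$. Thus
\[
\lambda(f(\bar x)-f(x))+a(g(x))\le a(d),\qquad x\in X,\ d\in\mathcal D.
\]
Replacing $d$ by its powers shows that $a\geq0$ on $\mathcal D$. Taking $d=e$ gives the asserted inequality. At $x=\bar x$ it reads $a(g(\bar x))\le0$, and so $a(g(\bar x))=0$.

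(ii) For $u:=(-1,e)$, the monoid $(\mon\mathcal E)[u^{-1}]$ contains $\R\times\{e\}$ and projects onto $Y_0$. It therefore equals $\R\times Y_0$, and $u\in\prcore(\mon\mathcal E)$. If $\lambda=0$ in (i), then $a\le0$ on $\mon(g(X)\mathcal D^{-1})=Y_0$, so $a=0$, a contradiction. \cvd

\begin{remark}{\rm
For commutative $Y$, the condition in (ii) is the Slater-type qualification of \cite{LM26}, and $(1,e)\notin\mon\mathcal E$ follows from the disjointness assumption of \cite[Theorem 6.4]{LM26}. Part (ii) thus also shows that the further assumption $\prcore(\cone\mathcal E)\neq\emptyset$ in that theorem can be deleted.}
\end{remark}

\section{Conclusions}

Proper separation under a pseudo relative core assumption does not depend on commutativity. It holds in all supramenable groups. Among generalised solvable groups and linear groups, affine sections are the only obstruction to its validity in every subgroup. Among elementary amenable groups, doubling pairs are the only obstruction to the theorem for two sets. We have not decided whether (b) or (d) of Theorem \ref{T:main} implies (a) in every elementary amenable group, nor whether (c) implies (a) in every amenable group.

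\end{document}
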